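# The Optimal Query Complexity of Local Search in Constant Rounds on Directed and Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the query complexity of finding a local minimum in a fixed number $t$ of rounds, up to a constant factor, on every strongly connected graph. The graph may be directed and may have arbitrary degrees. The constant depends only on $t$.

The deterministic complexity is the cost of shattering the graph by $t$ successive vertex separators. The randomized complexity is the cost of doing so with *fractional* separators, and so is the quantum complexity. Thus quantum queries give no asymptotic speedup on any graph. One polynomial-time algorithm attains the optimal randomized bound on all graphs. On vertex-transitive graphs, the answer is an explicit function of the growth of balls.

The characterization identifies the value of randomness as an integrality gap. The gap is constant on planar graphs and at most logarithmic on undirected graphs. On directed graphs we show that it can be polynomial, already in two rounds.

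## 1 Introduction

Many optimization methods improve a candidate solution by small changes until no change helps. The query model isolates the cost of evaluating candidates. They are the vertices of a known graph $G$, the permitted changes are its edges, and the objective $f$ is available only through an oracle. The task is to find a vertex with no better neighbor.

Two algorithmic ideas are classical. One queries a separator and recurses on a side that must contain a solution [LTT89]. The other, the warm start, samples random vertices and descends from the best of them [Ald83].

When evaluations are slow but can run concurrently, the number of rounds matters as well. Brânzei and Li [BL22] found the complexity on grids for every constant number of rounds. Brânzei, Panageas, and Paparas [BPP26] took up general undirected graphs. For $n$ vertices, separation number $s$, and maximum degree $\Delta$, they proved an upper bound of $O(tn^{1/t}(s\Delta)^{1-1/t})$ and a lower bound of $\Omega(tn^{1/t}-t)$. They also showed that $O(n/\log n)$ randomized queries in two rounds suffice on all graphs of bounded degree, even those without small separators.

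These bounds can be far apart. For two rounds on an expander they are $\sqrt n$ and $n/\log n$. They leave open which feature of a graph governs the complexity, and how much randomness can save. We address both questions for every fixed $t$. The two classical ideas turn out to be cases of one algorithm, because a warm start can use a fractional separator without rounding it.

### 1.1 Examples

In these examples $t\ge2$ is fixed.

**Bit Flips.** On the hypercube $\{0,1\}^d$, the known randomized bounds were $\Omega(\sqrt d\,2^{d/2})$ [Zha09] and $O(2^d\log d/d)$ [BPP26]. We obtain $\Theta(2^d/d)$ for both randomized and quantum algorithms.

**Swaps in a Schedule.** Let the candidates be the orderings of $k$ jobs, and let a move exchange any two jobs. The randomized and quantum complexities are $\Theta(k!/k)$.

**One-Way Moves.** Neighborhoods in the class PLS [JPY88] need not be symmetric. For instance, moving a job to the front usually cannot be undone in one such move. Our characterization covers the resulting directed graphs.

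### 1.2 Fractional Separators and Complexity of Local Search

Two rounds already show the main idea. Give the vertices nonnegative weights $w$ with integer total $q$. Suppose that from each vertex, at most $q$ others can be reached by paths of weight less than $1$, where the starting vertex is not counted. Call this set its ball.

- *Round 1:* Query $10q$ vertices sampled in proportion to $w$. Let $x$ be the best.
- *Round 2:* Query the ball of $x$, and descend from $x$ as far as possible.

The vertices better than $x$ have expected total weight below $1/10$. So with probability at least $9/10$, every descending path from $x$ stays in the ball, and the descent ends at a local minimum.

Weights in $\{0,1\}$ recover the two-round separator bound of [BPP26]. Uniform weights of order $1/\log n$ recover their $O(n/\log n)$ bound. We prove that the best choice of weights is optimal on every graph, and that this persists for more rounds.

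### 1.3 Model

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ vertices. A connected undirected graph is the special case in which all arcs go both ways. A vertex $v$ is a *local minimum* of $f:V\to\mathbb R$ if $f(v)\le f(u)$ for all $(v,u)\in E$.

**Query Complexity.** Let $D_t(G)$, $R_t(G)$, and $Q_t(G)$ be the least worst-case total number of queries with which a deterministic, randomized, or quantum algorithm finds a local minimum in $t$ rounds. The last two must succeed with probability at least $9/10$ on every input.

In round $i$, a quantum algorithm makes $k_i$ parallel oracle calls, and it may apply any unitary between rounds. The $k_i$ are fixed in advance. By padding, this convention affects the cost by at most a factor $t$. Our lower bounds use only integer values of magnitude at most $(t+1)n$.

**Graph Features.** For $U\subseteq V$, a *$U$-path* is a simple directed path, possibly with no arcs, whose vertices after the first lie in $U$. **The first vertex of a path $P$ is never counted** in the expressions $u\in P$ and $w(P)=\sum_{u\in P}w(u)$.

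A *region* is a pair $(v,U)$ such that $v\notin U$ and every vertex of $U$ is reachable from $v$ by a $U$-path. Given weights $w:U\to[0,\infty)$ and a vertex $x\in U\cup\{v\}$, let $d_w(x,u)$ be the least weight of a $U$-path from $x$ to $u$, or $\infty$ if there is none. The *ball* of $x$ is
$$B_w(x)=\{u\in U\setminus\{x\}: d_w(x,u)<1\}.$$
The pair $(x,B_w(x))$ is again a region.

**Definition 1 (Shattering).** A region $(v,U)$ is *$(0,q)$-shatterable* if $U=\emptyset$. For $j\ge1$, it is *$(j,q)$-shatterable* if there are weights with $w(U)\le q$ such that $(x,B_w(x))$ is $(j-1,q)$-shatterable for every $x\in U\cup\{v\}$. It is *integrally* shatterable if all weights in this recursion can be taken in $\{0,1\}$.

Fix any root $r\in V$. The *fractional shattering number* $\lambda_t(G)$ is the infimum of the $q$ for which $(r,V\setminus\{r\})$ is $(t,q)$-shatterable. The *integral shattering number* $\kappa_t(G)$ is defined in the same way with integral shattering.

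A region is $(1,q)$-shatterable exactly when $|U|\le q$. Also $\lambda_t\ge1$, since $w(U)<1$ implies $B_w(v)=U$.

### 1.4 Our Results

The main result characterizes all three complexities.

**Theorem 1.** *For every strongly connected graph $G$ and every $t\ge1$,*
$$\kappa_t\le D_t\le t\kappa_t+1,\qquad \frac{4\lambda_t}{5t}\le R_t\le 11t^2\lambda_t,\qquad \frac{\lambda_t}{25t^2}\le Q_t\le 11t^2\lambda_t .$$
*In particular, for fixed $t$, both $R_t(G)$ and $Q_t(G)$ are $\Theta(\lambda_t(G))$, uniformly over all $G$.*

No factor depends on the size or the degrees of the graph. The weights can also be found efficiently.

**Theorem 2.** *There is a randomized algorithm that, given $G$ and $t$, runs in time $n^{O(t)}$ and finds a local minimum with probability at least $9/10$, using $t$ rounds and at most $25t^3R_t(G)$ queries.*

For a vertex-transitive graph, let $\nu(\rho)$ be the number of vertices reachable from a given vertex in at most $\rho$ steps. Set $\rho_0=\infty$ and $\rho_t=1$, and define
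$$\gamma_t=\min_{\rho_1,\dots,\rho_{t-1}\in\mathbb Z_{\ge1}}\ \max_{1\le i\le t}\ \frac{\nu(\rho_{i-1})}{\rho_i}.$$

**Theorem 3.** *Every strongly connected vertex-transitive graph satisfies $\frac{2\gamma_t}{5t}\le R_t\le 11t^2\gamma_t$.*

The same lower bound method shows that the randomized algorithm of [BPP26] is optimal on expanders.

**Proposition 1.** *On regular undirected graphs of bounded degree with spectral gap bounded away from zero, $R_t=\Theta\bigl(n/(t\log n)\bigr)$ for $2\le t\le n^{1/4}/\sqrt{\log n}$.*

Next we compare deterministic and randomized algorithms that use the same number of rounds.

**Theorem 4.** *For fixed $t$:*

- *(a) $D_t=O(R_t)$ on undirected graphs that exclude a fixed minor;*
- *(b) $D_t=O(R_t\log(2R_t))$ on undirected graphs, and this is tight for $t\ge2$;*
- *(c) $D_t=O(R_t^2)$ on directed graphs.*

A polynomial loss in (c) is necessary.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every $t\ge2$ and infinitely many $W$, some strongly connected graph on $W^{O(t)}$ vertices has $R_t\le55t^2W$ and $D_t\ge W^{1+c}$.*

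Two quantitative questions remain open. The bounds in Theorem 1 differ by a polynomial in $t$, so they are not tight when $t$ grows. Also, the constant $c$ in Theorem 5 is very small, and we do not determine its best value.

## 2 Related Work

**The Boolean Hypercube and Grids.** Fully adaptive lower bounds were developed by Aldous [Ald83], Aaronson [Aar06], and Zhang [Zha09], among others. Brânzei and Li [BL22] proved their bounds for rounds using random staircases that reveal one segment per round. We use the same principle, but obtain the distribution of the staircase by duality. Our quantum analysis uses the hybrid method [BBBV97]. Aaronson reports an earlier application of that method to the hypercube by Ambainis.

**General Graphs.** Llewellyn, Tovey, and Trick [LTT89] described the fully adaptive deterministic complexity by a separation game. The deterministic part of Theorem 1 is a version of their argument with rounds. Fully adaptive lower bounds are known in terms of separation number [SS04], congestion [BCR24, BR24], and the diameter of a vertex-transitive graph [DR10]. The work closest to ours is [BPP26].

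Zhang [Zha09, Section 5] combines uniform sampling with a search for a sphere around the best sample that contains no better vertex. Our algorithm also uses such a sphere, but it optimizes the metric and never queries the sphere.

**Fractional Cuts.** Vertex weights with small balls are related to spreading metrics [ENRS99]. Theorem 4 follows from Theorem 1 by known rounding methods: padded decompositions [KPR93, AGG+19], region growing [LR99, GVY96], and Gupta's argument for directed multicut [Gup03]. Bodwin and Samborska [BS26] recently improved the directed rounding bound.

Theorem 5 starts from a variant of the flow–cut gap construction of Chuzhoy and Khanna [CK09]. Their construction keeps designated pairs far apart. Local search requires *every* ball to be small, which takes a second construction.

## 3 Algorithms

Order the vertices by their values, breaking ties by index, and write $u\prec v$ if $u$ comes first. A region $(v,U)$ is *sealed* if no arc leads from $U\cup\{v\}$ to a vertex $b\notin U\cup\{v\}$ with $b\prec v$.

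The initial region $(r,V\setminus\{r\})$ is sealed. If $(v,\emptyset)$ is sealed, then $v$ is a local minimum. Both algorithms therefore shrink the region while keeping it sealed. Both add $r$ to their first batch.

**Lemma 1.** *If $(v,U)$ is $(j,q)$-shatterable, then so is every region $(v,U')$ with $U'\subseteq U$. The same holds for integral shattering.*

*Proof.* Restrict the weights to $U'$. Each ball can only shrink, so the claim follows by induction on $j$. ∎

### 3.1 Deterministic Algorithm

**Algorithm 1.** With $j$ rounds left, the current region $(v,U)$ is integrally $(j,\kappa_t)$-shatterable, say by $w=\mathbf 1_S$. Query $S$, let $x$ be the least vertex of $S\cup\{v\}$, and move to $(x,B_w(x))$. After $t$ rounds the region has the form $(v,\emptyset)$. Output $v$.

**Lemma 2.** $D_t\le t\kappa_t+1$.

*Proof.* The query count is immediate. Suppose $(v,U)$ is sealed, and consider an arc $(a,b)$ with $a\in B_w(x)\cup\{x\}$ and $b\prec x$. Then $b\prec v$, so $b\in U$. Also $b\notin S$, by the choice of $x$. Hence $d_w(x,b)\le d_w(x,a)<1$, so $b\in B_w(x)$. The new region is sealed. ∎

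### 3.2 Randomized Algorithm

The procedure of Section 1.2 cannot simply be iterated. A later sample may lie at the edge of the ball, and the descent from it may leave. Choosing the radius at random removes this problem.

**Algorithm 2.** Fix $q>\lambda_t$ and let $m=\lfloor10tq\rfloor$. With $j$ rounds left, the current region $(v,U)$ is $(j,q)$-shatterable, say by $w$.

1. Query $m$ independent samples from the distribution $w/w(U)$, or none if $w(U)=0$. Let $x$ be the least among $v$ and the samples.
2. Draw $\rho$ uniformly from $(0,1)$. Move to the region $(x,U')$, where
$$U'=\{u\in U\setminus\{x\}:d_w(x,u)<\rho\}.$$

Since $U'\subseteq B_w(x)$, Lemma 1 shows that the new region is $(j-1,q)$-shatterable. After $t$ rounds the region has the form $(v,\emptyset)$. Output $v$.

**Lemma 3.** *Algorithm 2 makes at most $11t^2q$ queries and succeeds with probability at least $9/10$.*

*Proof.* It makes at most $tm+1\le11t^2q$ queries.

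Condition on the history before a round, and suppose $(v,U)$ is sealed. Let $L=\{b\in U:b\prec x\}$. By symmetry, one extra sample would strictly precede all $m$ samples with probability at most $1/(m+1)$. Therefore
$$\mathbb E[w(L)]\le\frac{w(U)}{m+1}\le\frac1{10t}.$$

Suppose $(x,U')$ is not sealed. Then there is an arc $(a,b)$ with $a\in U'\cup\{x\}$, $b\notin U'\cup\{x\}$, and $b\prec x$. The old region was sealed, so $b\in L$. Moreover,
$$d_w(x,b)-w(b)\le d_w(x,a)<\rho\le d_w(x,b).$$
Given $x$, each $b\in L$ thus accounts for an interval of radii of length at most $w(b)$. The round breaks the seal with probability at most $\mathbb E[w(L)]\le1/(10t)$. Summing over the rounds finishes the proof. ∎

## 4 Lower Bounds

The hard inputs hide a walk made of $t+1$ segments.

**Definition 2 (Staircase).** A *staircase of depth $j$ from $v$ through $U$* is a random sequence of $U$-paths $P_1,\dots,P_{j+1}$. The path $P_i$ runs from $x_{i-1}$ to $x_i$, where $x_0=v$, and always $x_{j+1}\ne x_j$. The staircase is *$q$-spread* if, for $1\le i\le j$, all $u\in U$, and all histories of positive probability,
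$$\Pr[u\in P_{i+1}\mid x_1,\dots,x_{i-1}]\le1/q.\tag{$\mathrm S_i$}$$

So the next segment may be predictable, but the one after it is not. A region $(v,U)$ *has* a staircase if there is one from $v$ through $U$. It has one of depth $0$ exactly when $U\ne\emptyset$.

### 4.1 Properties of the Construction

Fix consecutive paths $P_1,\dots,P_{t+1}$ starting at $r$. Concatenate the first $i$ of them into a walk $r=y_0,y_1,\dots,y_\ell=x_i$, and define
$$f_i(u)=\begin{cases}-\max\{h:y_h=u\}&\text{if the walk visits }u,\\ \operatorname{dist}(u,r)&\text{otherwise.}\end{cases}$$
Here $\operatorname{dist}(u,r)$ is the least number of arcs on a path from $u$ to $r$. Let $F_i=P_{i+1}\cup\dots\cup P_{t+1}$, again omitting the first vertex of each path.

**Lemma 4.** *The only local minimum of $f_i$ is $x_i$. For $k\ge i$, the functions $f_k$ and $f_i$ agree outside $F_i$.*

*Proof.* A vertex off the walk improves by stepping toward $r$. A vertex on the walk, other than $x_i$, improves by taking the step that follows its last visit. The vertex $x_i$ is the global minimum. Finally, extending the walk changes only the values of the vertices that the extension visits. ∎

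The next lemma shows that spread staircases are the only obstruction to fractional shattering.

**Lemma 5 (Duality Lemma).** *Let $j\ge1$ and $q>0$. Suppose a region $(v,U)$ has no $q$-spread staircase of depth $j$. Then there are weights with $w(U)\le q$ such that no region $(x,B_w(x))$ has a $q$-spread staircase of depth $j-1$. Consequently, $(v,U)$ is $(j,q)$-shatterable.*

*Proof.* Let $\mathcal K$ be the set of laws of depth-$j$ staircases from $v$ through $U$ that satisfy $(\mathrm S_i)$ for all $i\ge2$. There are finitely many sequences of paths. Each constraint becomes linear when multiplied by the probability of its history. Thus $\mathcal K$ is a polytope.

If $\mathcal K$ is empty, take $w=0$. Otherwise every member violates $(\mathrm S_1)$, so
$$\min_{\mathcal K}\ \max_{u\in U}\ \Pr[u\in P_2]>1/q.$$
The minimax theorem gives a probability vector $p$ on $U$ with $\mathbb E[p(P_2)]>1/q$ throughout $\mathcal K$. Take $w=qp$. In both cases,
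$$\mathbb E[w(P_2)]>1\quad\text{for every member of }\mathcal K.\tag{1}$$

Suppose some $(x,B_w(x))$ has a $q$-spread staircase $P'_1,\dots,P'_j$ of depth $j-1$. Build a staircase of depth $j$ as follows:

- $P_1$ is a fixed $U$-path from $v$ to $x$;
- $P_2$ is a $U$-path of least weight from $x$ to the end of $P'_1$;
- $P_{i+1}=P'_i$ for $2\le i\le j$.

For $i\ge2$, condition $(\mathrm S_i)$ for the new staircase is condition $(\mathrm S_{i-1})$ for the old one. So the new staircase belongs to $\mathcal K$. But $P'_1$ ends in $B_w(x)\cup\{x\}$, so $w(P_2)<1$ always. This contradicts (1).

The last assertion follows by induction on $j$. ∎

### 4.2 Lower Bound for Deterministic Algorithms

**Lemma 6.** $D_t\ge\kappa_t$.

*Proof.* Suppose an algorithm makes at most $q<\kappa_t$ queries. After round $i$, an adversary maintains a region $(x_i,U_i)$ that is not integrally $(t-i,q)$-shatterable and such that $U_i$ contains no queried vertex. It starts with $(r,V\setminus\{r\})$.

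Given the batch $S$ of round $i$, put $w=\mathbf 1_{S\cap U_{i-1}}$. For some $x_i\in U_{i-1}\cup\{x_{i-1}\}$, the region $(x_i,B_w(x_i))$ is not integrally $(t-i,q)$-shatterable. Set $U_i=B_w(x_i)\subseteq U_{i-1}\setminus S$. Let $P_i$ be a $U_{i-1}$-path from $x_{i-1}$ to $x_i$, and answer the batch using $f_i$.

At the end $U_t\neq\emptyset$, so there is a $U_t$-path $P_{t+1}$ from $x_t$ with at least one arc. We have $F_i\subseteq U_i$ for every $i\le t$. By Lemma 4, both $f_t$ and $f_{t+1}$ are consistent with all answers, and they have no local minimum in common. The algorithm fails on one of them. ∎

### 4.3 Lower Bound for Randomized and Quantum Algorithms

**Lemma 7.** *If there is a $q$-spread staircase of depth $t$ from $r$ through $V$, then $R_t\ge 4q/(5t)$ and $Q_t\ge q/(25t^2)$.*

*Proof.* First modify the distribution. Draw $x_1,\dots,x_{t+1}$ as before. Then draw each $P_i$ independently from its original conditional law given $x_1,\dots,x_i$. This preserves every condition $(\mathrm S_i)$. Now, given $x_1,\dots,x_{i-1}$, the paths $P_1,\dots,P_{i-1}$ are independent of the later paths. Applying $(\mathrm S_k)$ for $k=i,\dots,t$, averaging, and taking a union bound gives
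$$\Pr[u\in F_i\mid P_1,\dots,P_{i-1}]\le t/q\qquad(u\in V,\ 1\le i\le t).\tag{2}$$

The *ideal run* of an algorithm answers round $i$ using $f_i$. We compare it with the true runs on $f_t$ and $f_{t+1}$, whose unique solutions differ.

*Randomized algorithms.* Take an optimal algorithm. We may assume that it never exceeds $R_t$ queries, even on inconsistent answers. In the ideal run, the batch $S_i$ of round $i$ depends only on the coins and on $P_1,\dots,P_{i-1}$. By (2),
$$\Pr[S_i\cap F_i\ne\emptyset\text{ for some }i]\le\frac tq\sum_i\mathbb E|S_i|\le\frac{tR_t}{q}.$$
Outside this event, Lemma 4 shows that both true runs, with the same coins, coincide with the ideal run. One of them then fails. Both succeed with probability at least $4/5$, so $tR_t/q\ge4/5$.

*Quantum algorithms.* Take an optimal algorithm, so that $\sum_ik_i=Q_t$. Let $\psi_i$ be the state of the ideal run just before the queries of round $i$. It depends only on $P_1,\dots,P_{i-1}$. Let $\Pi_i$ project onto the basis states in which some query register holds a vertex of $F_i$. By (2),
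$$\mathbb E\|\Pi_i\psi_i\|^2\le k_it/q.$$

Fix $f\in\{f_t,f_{t+1}\}$. Let hybrid $i$ follow the ideal run for $i$ rounds and use $f$ afterwards. The oracles for $f$ and $f_i$ agree on the kernel of $\Pi_i$. Hence the final states of hybrids $i-1$ and $i$ are within $2\|\Pi_i\psi_i\|$ of each other.

It follows that the final states $\phi,\phi'$ of the two true runs satisfy
$$\mathbb E\|\phi-\phi'\|\le4\sum_{i=1}^t\sqrt{k_it/q}\le4t\sqrt{Q_t/q}.$$
The output $x_t$ has probability at least $9/10$ in one run and at most $1/10$ in the other. The Euclidean distance between unit vectors is at least the trace distance between the corresponding states, so $\|\phi-\phi'\|\ge4/5$ always. Thus $Q_t\ge q/(25t^2)$. ∎

**Proof of Theorem 1.** Lemmas 2 and 6 give the deterministic bounds. Lemma 3, with $q$ decreasing to $\lambda_t$, gives the upper bound on $R_t$. It also bounds $Q_t$, since the batches can be padded to fixed sizes.

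For $0<q<\lambda_t$, the initial region is not $(t,q)$-shatterable. By Lemma 5 it has a $q$-spread staircase of depth $t$. Apply Lemma 7 and let $q$ increase to $\lambda_t$. ∎

## 5 Evaluating the Complexity

### 5.1 General Graphs

**Proof of Theorem 2.** For a region $(v,U)$ and an integer $q$, the existence of a $q$-spread staircase of depth $j\le t$ is a linear program of size $n^{O(t)}$.

Its variables include a probability distribution $\pi$ on sequences $(x_1,\dots,x_{j+1})$ in $U\cup\{v\}$ with $x_{j+1}\ne x_j$. For each prefix $(x_1,\dots,x_i)$ there is also a flow from $x_{i-1}$ to $x_i$, on arcs with heads in $U$. Its value is the probability of that prefix. No flow is needed when $x_i=x_{i-1}$.

Condition $(\mathrm S_i)$ becomes the following constraint, for each vertex $u$ and each prefix $h$ of length $i-1$: the flows of the length-$(i+1)$ extensions of $h$ send at most $\pi(h)/q$ into $u$ in total. A spread staircase gives a feasible solution. Conversely, decomposing the flows into paths and discarding cycles gives a spread staircase.

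To compute the weights in Lemma 5, drop $(\mathrm S_1)$ and minimize the largest inflow that it constrained. If this program is infeasible, take $w=0$. Otherwise the optimal dual multipliers of these inflows form the vector $p$.

Now find the least integer $q\ge1$ for which the initial region has no $q$-spread staircase of depth $t$. We have $q\le n$, since $P_{t+1}$ always contains one of $n-1$ vertices. Minimality and Lemma 7 give $q\le1+\frac54tR_t\le\frac94tR_t$.

Run the steps of Algorithm 2 with this $q$, computing the weights of Lemma 5 in each round. With $j$ rounds left, the region has no $q$-spread staircase of depth $j$, since this property passes to subregions. So the final region is empty, and the proof of Lemma 3 applies unchanged. The algorithm makes at most $11t^2q\le25t^3R_t$ queries. ∎

### 5.2 Vertex-Transitive Graphs and Expanders

**Proof of Theorem 3.** For the upper bound, take optimal radii and use the constant weight $1/\rho_i$ in step $i$. Each resulting ball has at most $\nu(\rho_i)$ vertices, and the balls in step $t$ are empty. The total weight in step $i$ is at most $\nu(\rho_{i-1})/\rho_i$. Hence $\lambda_t\le\gamma_t$.

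For the lower bound, fix $0<q<\gamma_t$ and put $\rho_i=\lceil\nu(\rho_{i-1})/q\rceil$ for $1\le i<t$. The first $t-1$ ratios in the definition of $\gamma_t$ are then at most $q$, so $\nu(\rho_{t-1})>q$. If an earlier $\nu(\rho_{i-1})$ were at most $q$, all later radii would equal $1$ and we would get $\nu(\rho_{t-1})\le q$. Therefore, for $1\le i\le t$,
$$\nu(\rho_{i-1})>q\qquad\text{and}\qquad\rho_i\le2\nu(\rho_{i-1})/q.$$

For $i\le t$, choose $x_i$ uniformly among the vertices within $\rho_{i-1}$ steps of $x_{i-1}$. Let $x_{t+1}$ be a uniform out-neighbor of $x_t$. Join consecutive points by uniformly random shortest paths.

Let $p_i(x,u)$ be the probability that the rule for $P_{i+1}$, started at $x$, produces a path containing $u$. It is invariant under automorphisms. So all its row and column sums are equal, and they are at most $\rho_i$. Consequently,
$$\Pr[u\in P_{i+1}\mid x_1,\dots,x_{i-1}]\le\frac{\sum_xp_i(x,u)}{\nu(\rho_{i-1})}\le\frac2q.$$
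Apply Lemma 7 and let $q$ increase to $\gamma_t$. ∎

On the torus $\mathbb Z_L^d$ with fixed $d\ge2$ and $t$, we have $\nu(\rho)=\Theta(\min(\rho,L)^d)$. Equalizing the ratios gives $\Theta\bigl(L^{(d^{t+1}-d^t)/(d^t-1)}\bigr)$, the rate found for grids in [BL22].

For $t\ge2$ and any integer $\rho\ge1$,
$$n/\operatorname{diam}(G)\le\gamma_t\le\max\{n/\rho,\ \nu(\rho)\}.$$
For the right inequality, take $\rho_1=\rho$ and all later radii equal to $1$. If the left one failed, every optimal radius would in turn exceed the diameter, contradicting $\rho_t=1$.

This gives the examples of Section 1.1. On the hypercube take $\rho=\lfloor d/3\rfloor$, so that $\nu(\rho)\le2^de^{-d/18}$. For swaps the diameter is $k-1$, and $\rho=\lfloor k/4\rfloor$ gives $\nu(\rho)\le k^{k/2}$.

**Proof of Proposition 1.** For some $k=O(\log n)$, a lazy random walk of $k$ steps from any vertex ends at each vertex with probability at most $2/n$. Further steps preserve this bound, because the graph is regular.

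For $i\le t$, let $P_i$ be the loop erasure of a fresh $k$-step walk from $x_{i-1}$. Let $P_{t+1}$ be a uniform edge out of $x_t$. This staircase is $n/(2k)$-spread, so Lemma 7 gives the lower bound. The upper bound is Proposition 1 of [BPP26], which states that $R_t=O\bigl(n/(t\log_\Delta n)+t\Delta^2\sqrt n\bigr)$ for $\Delta\ge3$ and $t\ge2$. ∎

## 6 The Power of Randomness

### 6.1 Upper Bounds on the Gap

The following lemma adapts known rounding arguments. Its proof is in Appendix A.

**Lemma 8 (Rounding Lemma).** *Let $(v,U)$ be a region with weights satisfying $w(U)\le q$, where $q\ge1$. There is a set $S\subseteq U$ such that $B_{\mathbf 1_S}(x)\subseteq B_w(x)$ for all $x\in U\cup\{v\}$, and:*

- *(a) $|S|=O_h(q)$ if $G$ is undirected and has no $K_h$ minor;*
- *(b) $|S|\le8q+4q\ln(8q)$ if $G$ is undirected;*
- *(c) $|S|\le44q^2$ in general.*

**Proof of Theorem 4.** Apply Lemma 8 at every step of a fractional shattering, using Lemma 1 to continue in the smaller balls. In the three cases, $\kappa_t$ is $O_h(\lambda_t)$, $O(\lambda_t\log(2\lambda_t))$, and $O(\lambda_t^2)$. Now apply Theorem 1.

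For tightness in (b), the separator adversary of [LTT89] gives $D_t=\Omega(n)$ on expanders, while $R_t=\Theta(n/\log n)$ by Proposition 1. ∎

### 6.2 A Polynomial Gap on Directed Graphs

The first ingredient is a gadget whose designated pairs are cheap to separate fractionally and expensive to separate integrally. It follows the labeling idea of [CK09].

**Lemma 9.** *Let $g\ge2$ be an integer, $m=g^2$, and $k=16m^7$. There is an acyclic graph with $k$ sources, $k$ sinks, and $4km$ inner vertices such that:*

- *(i) every path from source $e$ to sink $e$ has exactly $m$ inner vertices, for each $e\in[k]$;*
- *(ii) deleting a set $S$ of inner vertices separates source $e$ from sink $e$ for at most $|S|/g$ indices $e$.*

*Proof.* Let $Y=\mathbb Z_{4m^3}^2$. For each $(z,y)\in[2m]\times Y$, create a *cell* with $2m$ inner vertices $p_j,p'_j$, indexed by $j\in\mathbb Z_m$. For $a,j\in[m]$, *block $(a,j)$* of a cell is $\{p_j,p'_{j+a}\}$. For each fixed $a$, these blocks partition the cell.

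The indices $e$ are the pairs $(a,y)\in[m]\times Y$. The *line* of $e$ consists of the positions $(z,\,y+z(a,a^2))$ for $0\le z\le2m+1$. Its source is at $z=0$, its sink is at $z=2m+1$, and the other positions are cells. Add the following arcs, all said to have *type $a$*:

- from the source to block $(a,1)$ in every cell of the line;
- from block $(a,j)$ in each cell of the line to block $(a,j+1)$ in every later cell of the line, for $j<m$;
- from block $(a,m)$ in every cell of the line to the sink.

(i) Consider a path from the source of $e=(a,y)$ to its sink. Suppose its $i$th arc has type $a_i$ and increases $z$ by $h_i\ge1$. Then
$$\sum_ih_i=2m+1,\qquad\sum_ih_i(a_i,a_i^2)=(2m+1)(a,a^2).$$
The second identity holds in $Y$. It also holds over the integers, since all its entries lie in $[0,3m^3]$. Therefore $\sum_ih_i(a_i-a)^2=0$, so every arc has type $a$. The inner vertices of the path then lie in blocks $(a,1),\dots,(a,m)$, one in each.

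(ii) Call a cell *damaged for $a$* if one of its blocks $(a,j)$ is contained in $S$. A block determines its type. So a cell with $\sigma$ vertices in $S$ is damaged for at most $\min(\sigma^2,m)\le\sigma g$ types.

If a line has $m$ cells that are not damaged for its type, then its source still reaches its sink: use a surviving vertex of the $j$th block in the $j$th such cell. So each separated pair has at least $m$ damaged cells on its line. Each cell lies on exactly one line of each type. Hence at most $|S|g/m=|S|/g$ pairs are separated. ∎

Source $e$ may still have short paths to all the *other* sinks. We will attach many copies of the gadget so that these short paths end in a small common set, while the designated sinks remain distinct.

**Lemma 10.** *For every $k\ge2$, there are a group $\Gamma=\mathbb F_2^d$ of size $k^{O(1)}$, a nonempty set $N\subseteq\Gamma$, and a family $\mathcal T$ of sequences $(\alpha_e,\beta_e)_{e\in[k]}$ in $\Gamma^2$ such that:*

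- *(i) in each sequence, $\alpha_e+\beta_{e'}\in N$ whenever $e\ne e'$;*
- *(ii) the sums $\alpha_e+\beta_e$, over all sequences and all $e$, are distinct, and their set $Z$ satisfies $|Z|\ge k^2|N|$.*

*Proof.* Take $d=\lceil128\ln(4k^3)\rceil$ and $\eta=\exp(-d/128)\le1/(4k^3)$. Let $N$ consist of the vectors of Hamming weight at most $7d/16$. Hoeffding's inequality gives $|N|\le\eta2^d$.

Choose a maximal family that satisfies (i) and the distinctness in (ii). Suppose $|Z|<2^d/(4k)$. Draw a new sequence at random as follows. Independently for each $e$ and each coordinate, the two bits of $(\alpha_e,\beta_e)$ are $(0,0)$, $(1,0)$, or $(0,1)$, with probabilities $1/2$, $1/4$, and $1/4$.

Each $\alpha_e+\beta_e$ is uniform in $\Gamma$. For $e\ne e'$, the bits of $\alpha_e+\beta_{e'}$ are independent with mean $3/8$. By Hoeffding's inequality, this sum lies outside $N$ with probability at most $\eta$. So the probability that the new sequence cannot be added is at most
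$$k^2\eta+k^22^{-d}+k|Z|2^{-d}<1.$$
This contradicts maximality. Thus $|Z|\ge2^d/(4k)\ge k^2|N|$. ∎

**Proof of Theorem 5.** Take $g,m,k$ from Lemma 9 and $\Gamma,N,\mathcal T,Z$ from Lemma 10. Set $W=|\Gamma||Z|$. Then $|Z|=k|\mathcal T|$, $\;|\Gamma|\ge|Z|\ge k^2$, and $W=g^{O(1)}$.

*The graph.* We first build an acyclic graph $A_2$. It has a root, with arcs to $|\Gamma|$ *hubs* indexed by $\Gamma$. For each $y\in\Gamma$, it has a set $\Lambda_y$ of $g|\Gamma|$ *leaves*.

For each $\theta\in\Gamma$ and each sequence in $\mathcal T$, add a copy of the gadget with its own inner vertices. Identify its source $e$ with the hub $\theta+\alpha_e$. Replace each arc into its sink $e$ by arcs into all the leaves of $\Lambda_{\theta+\beta_e}$. Discard inner vertices that cannot be reached from the root.

There are $W$ designated pairs in all. Each hub $x$ is the source of exactly $|Z|$ of them. Their targets are the distinct leaf sets $\Lambda_{x+z}$ for $z\in Z$.

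For $j\ge3$, let $A_j$ consist of a new root with arcs to the roots of $W$ disjoint copies of $A_{j-1}$. Let $G$ be $A_t$ with an extra arc from every other vertex to its root $r$. Then $G$ is strongly connected and has $W^{O(t)}$ vertices. The extra arcs play no role in shattering, since $r$ never belongs to $U$.

*Fractional shattering.* We show that every region in $A_j$ is $(j,5W)$-shatterable.

In $A_2$, give weight $1$ to hubs, $1/m$ to inner vertices, and $0$ to leaves, restricted to the region. The total is at most $|\Gamma|+4k|\Gamma||\mathcal T|\le5W$. The balls are bounded as follows.

- The root and the leaves have empty balls.
- An inner vertex reaches at most $4km\le W$ inner vertices and at most $kg|\Gamma|\le W$ leaves.
- A hub $x$ reaches at most $4km|Z|\le W$ inner vertices. A path of weight less than $1$ from $x$ to $\Lambda_y$ crosses one gadget from a source $e$ to a sink $e'$, and $e\neq e'$ by Lemma 9(i). Then $x+y=\alpha_e+\beta_{e'}\in N$. So the ball of $x$ has at most $|N|g|\Gamma|\le W$ leaves.

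Every ball has at most $2W$ vertices, which settles $j=2$.

For $j\ge3$, put weight $1$ on the children of the root of $A_j$ and $0$ elsewhere. Each resulting region is empty or lies in one copy of $A_{j-1}$, and induction applies. Hence $\lambda_t\le5W$, and Theorem 1 gives $R_t\le55t^2W$.

*Integral shattering.* Let $q=gW/8$. For a set $X$ of at most $g/4$ non-root vertices of $A_j$, let $U_X$ be the set of non-root vertices reachable from the root while avoiding $X$. We show that $(\mathrm{root},U_X)$ is not integrally $(j,q)$-shatterable. Let $S\subseteq U_X$ be any set with $|S|\le q$.

Suppose $j=2$. We have $|S\cup X|\le gW/4$. By Lemma 9(ii), the inner vertices in $S\cup X$ separate at most $W/4$ designated pairs. So at most $|\Gamma|/2$ hubs lose more than half of their pairs. Since $|X|<|\Gamma|/2$, some hub $x\notin X$ keeps at least half. Counting leaves,
$$|B_{\mathbf 1_S}(x)|\ge\frac{|Z|}2\cdot g|\Gamma|-|S\cup X|\ge\frac{gW}4>q.$$
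This region is not $(1,q)$-shatterable.

Suppose $j\ge3$. At least $W/2$ copies of $A_{j-1}$ avoid $X$. One of them contains at most $2q/W=g/4$ vertices of $S$. Let $x$ be its root, and let $X'$ be its non-root vertices in $S$. Then $B_{\mathbf 1_S}(x)$ is the set $U_{X'}$ of that copy, and induction applies.

Taking $j=t$ and $X=\emptyset$ gives $D_t\ge\kappa_t>gW/8$. Since $W\le g^C$ for an absolute constant $C$, this exceeds $W^{1+1/(2C)}$ for all large $g$. ∎

## Appendix A: Proof of the Rounding Lemma

Start with $S=\{u\in U:w(u)\ge1/8\}$, which has at most $8q$ vertices. Call a pair $a,b\in U\setminus S$ *bad* if $a$ reaches $b$ in $G[U\setminus S]$ and $d_w(a,b)\ge7/8$. Distances always refer to the original region.

It suffices to enlarge $S$ until no pair is bad. Indeed, let $b\in B_{\mathbf 1_S}(x)$, and let $a$ be the second vertex of a $(U\setminus S)$-path from $x$ to $b$. Then $d_w(x,b)\le w(a)+d_w(a,b)<1$.

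**Part (a).** We use the padded decomposition theorem [KPR93, AGG+19]. For each $h$ there is a constant $C_h$ with the following property. For every $K_h$-minor-free graph with nonnegative edge lengths and every $\delta>0$, there is a random partition of the vertices such that:

- any two vertices in one part are at distance at most $\delta$;
- each closed ball of radius $\varepsilon\delta$ is split with probability at most $C_h\varepsilon$.

Assume $h\ge4$. Subdivide every edge of $G[U]$, which creates no $K_h$ minor. Give each half-edge at $u$ length $w(u)/2$, and apply the theorem with $\delta=1/2$. Add $u$ to $S$ if the ball of radius $w(u)/2$ around it is split. This adds at most $C_hq$ vertices in expectation.

Two adjacent vertices outside $S$ lie in the same part as the midpoint of their edge. So any $a,b$ in one component of $G[U\setminus S]$ satisfy $d_w(a,b)\le1/2+w(b)/2<7/8$. No pair is bad.

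**The Cutting Step.** For (b) and (c), repeat the following while there is a bad pair $a,b$. Let $H$ be the set of vertices that are reachable from $a$ and can reach $b$ in $G[U\setminus S]$. Write $\ell(u)=d_w(a,u)$, and define
$$I_\rho=\{u\in H:\ell(u)<\rho\},\qquad\Sigma_\rho=\{u\in H:\ell(u)-w(u)<\rho\le\ell(u)\}.$$
A path in $G[U\setminus S]$ from $I_\rho$ to $H\setminus I_\rho$ stays in $H$, and its first vertex outside $I_\rho$ belongs to $\Sigma_\rho$. In particular, $\Sigma_\rho\ne\emptyset$ for $0<\rho\le7/8$. Add $\Sigma_\rho$ to $S$, for a radius chosen as below.

**Part (b).** This is region growing [LR99, GVY96]. Here $H$ is a component of $G[U\setminus S]$. Let $\operatorname{vol}(\rho)=\int_0^\rho|\Sigma_z|\,dz$. Then $\operatorname{vol}(1/8)\ge1/8$ and $\operatorname{vol}(\rho)\le w(I_\rho\cup\Sigma_\rho)\le q$. So $\ln\operatorname{vol}$ increases by at most $\ln(8q)$ on $[1/8,3/8]$. Some $\rho$ in this interval therefore satisfies
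$$|\Sigma_\rho|\le4\ln(8q)\operatorname{vol}(\rho)\le4\ln(8q)\,w(I_\rho\cup\Sigma_\rho).$$

After the cut, $I_\rho$ is a union of components. It contains no bad pair, since $d_w(y,z)\le\ell(y)+w(a)+\ell(z)<7/8$ for $y,z\in I_\rho$. So the sets $I_\rho\cup\Sigma_\rho$ from different steps are disjoint. At most $4q\ln(8q)$ vertices are added in total.

**Part (c).** This is Gupta's charging argument [Gup03]. Since $\int|\Sigma_\rho|\,d\rho\le w(H)$, some $\rho\in[3/8,5/8]$ has $|\Sigma_\rho|\le4w(H)$. Charge $4w(u)$ to each $u\in H$.

Let $\Phi(u)$ be the weight of the vertices reachable from $u$ in $G[U\setminus S]$, plus the weight of those that reach $u$. It lies in $[0,2q]$ and never increases. The cut lowers it by at least $1/4$ for every $u\in H\setminus\Sigma_\rho$:

- If $u\in I_\rho$, take a path in $H$ from $u$ to $b$. The vertices after its last visit to $I_\rho$ have total weight at least $7/8-5/8$. None of them is reachable from $u$ after the cut.
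- If $u\notin I_\rho$, take a path in $H$ from $a$ to $u$. The vertices before its first exit from $I_\rho$ have total weight at least $3/8-1/8$. None of them reaches $u$ after the cut.

Each vertex is therefore charged at most $8q+1$ times, and $|S|\le8q+4q(8q+1)\le44q^2$. ∎
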